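\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,left=3cm,right=3cm,top=3cm,bottom=3.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\br}[1]{\langle #1\rangle}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assm}[theorem]{Assumption}

\begin{document}
\title{The spatial range of the law of large numbers for supercritical Hawkes processes with long-range interactions}
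\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the supercritical linear Hawkes process on $\Z$ with interactions of order $|i-j|^{-1-\alpha}$, bounded baseline intensities, and a memory kernel whose exponential growth rate is below the Malthusian parameter~$\theta$. Its law of large numbers at a fixed site does not involve~$\alpha$. We determine how far this law extends in space, and what replaces it beyond. Uniformly in the site, a count with expectation $m$ equals $m\log^+m/(\theta t)$ times an explicit random factor of mean one, up to an error $o(m)$ in probability. If the baseline is the indicator of a half-line, the count at distance $e^{\beta t}$ from it, divided by its mean, therefore converges to $(1-\alpha\beta/\theta)_+$. For $0<\beta<\theta/\alpha$ its fluctuations are $1$-stable, and the centering has an iterated logarithm with coefficient $1/\min(\alpha,2)$. For $\alpha<2$ and a finitely supported baseline, the counts are proportional to their means simultaneously at all sites up to the sharp scale $t^{1+1/\alpha}$. The proofs use a coupling with a spatial Luria--Delbr\"uck model and an entropy inequality.
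\end{abstract}

\section{Introduction}

Hawkes processes \cite{hawkes} describe events that trigger further events, such as spikes in a network of neurons. In the linear model on a graph, each site $i$ carries a counting process $Z^i$. Its intensity is the sum of a baseline $\mu_i$ and of the past events at other sites, weighted by a memory kernel $\varphi$ and by the interaction strengths. In the supercritical regime the activity grows like $e^{\theta t}$ for some $\theta>0$.

Delattre, Fournier and Hoffmann \cite{dfh} proved a law of large numbers for nearest-neighbor interactions on $\Z^d$. Belmabrouk \cite{belm} considered interactions of order $|i-j|^{-1-\alpha}$ on $\Z$. Her supercritical theorem states that, if $\mu$ has a spatial average $\bar\mu$, then for each fixed $i$ the variable $e^{-\theta t}Z^i_t$ converges in $\mathbb L^1$ to a multiple of $\bar\mu$ that depends neither on $i$ nor on $\alpha$. When $\bar\mu>0$, this gives
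\begin{equation}\label{eq:lln}
Z^i_t/m^i_t\longrightarrow1,\qquad\text{where } m^i_t=\E[Z^i_t].
\end{equation}
Long-range interactions carry activity over distances exponential in $t$, so a fixed site sees very little of the active region.

Distant sites have been studied for the closely related branching random walks with heavy tails. The extremal particles are described in \cite{durrett,bhr}. Behind the front, Getan, Molchanov and Vainberg \cite{gmv} computed two moments of the number of particles at a site, for $\alpha<2$. In dimension one, the ratio of the second moment to the squared mean diverges beyond the scale $t^{1/\alpha+1/(1+\alpha)}$. They interpret this as a concentration of the particles on sparse spots. Stonner \cite{stonner} proved that the weighted tails of a branching random walk follow their means, up to the limit of the additive martingale. His result needs subexponential thresholds or a strong integrability condition, and he observes that some restriction is necessary. For the fractional Fisher--KPP equation, the level sets are located precisely in \cite{rt}. These works do not give the typical size or the limit law of the count at an exponentially distant site.

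In this paper, we let the site depend on time and find the range of validity of~\eqref{eq:lln}. We keep the assumptions of \cite{belm} on $\varphi$, and $\mu$ is bounded. Our first result holds for every $\alpha>0$, in probability and uniformly in $i\in\Z$:
\begin{equation}\label{eq:mlogm}
\frac{Z^i_t}{m^i_t}=\frac{\log^+m^i_t}{\theta t}\,R^i_t+o(1).
\end{equation}
Here $R^i_t$ is an explicit factor of mean one, which may be replaced by $1$ when the baseline has no isolated sources. Thus \eqref{eq:lln} fails as soon as $m^i_t$ is exponentially smaller than $e^{\theta t}$. Without isolated sources the ratio $Z^i_t/m^i_t$ still concentrates, but around a value smaller than one, and this value reveals $\alpha$.

The second result concerns sites at distance at least a large power of $t$ from the support of $\mu$. It gives a mixed compound Poisson law at the front and, under a non-degeneracy condition, $1$-stable fluctuations behind it. The third result assumes $\alpha<2$ and finitely many sources. It shows that the counts are proportional to their means simultaneously at all sites up to the scale $t^{1/\alpha+1}$, and no further. This scale is larger than the one that the second moment suggests in the model of \cite{gmv}.

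The mechanism behind \eqref{eq:mlogm} is the following. A distant site is reached through one long jump, and all the possible times of this jump contribute equally to the mean. But jumps landing near the site actually occur only during the last $\theta^{-1}\log m^i_t$ units of time. They play the role of the mutations in the experiment of Luria and Delbr\"uck \cite{ld}. The $1$-stable limit of that model is classical \cite{mohle}, and it also appears in percolation on random trees \cite{bertoin}. Here each family also spreads in space, which brings the entropy of the random walk into the centering. At polynomial distances, we adapt the entropy argument of Csisz\'ar's conditional limit theorem \cite{csiszar}, which treats all values of $\alpha$ at once.

Section~\ref{sec2} presents the model and the results. Sections~\ref{sec3}, \ref{sec4} and~\ref{sec5} contain the proofs. Random walk estimates are gathered in Appendix~\ref{appa}, and renewal and moment estimates in Appendix~\ref{appb}.

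\section{Main results}\label{sec2}

Let $\alpha>0$, and let $A$ be the probability on $\Z$ with $A(0)=0$ and $A(y)=c(\alpha)|y|^{-1-\alpha}$ for $y\neq0$. We write $A^n$ for its convolution powers and $(A\mu)_i=\sum_jA(i-j)\mu_j$. The Hawkes process $(Z^i)_{i\in\Z}$ has intensities
\[
\lambda^i_t=\mu_i+\sum_{j\in\Z}A(i-j)\int_0^{t^-}\varphi(t-s)\,dZ^j_s .
\]
The following assumption is in force throughout.

\begin{assm}\label{hyp}$ $
\begin{itemize}
\item The sequence $(\mu_j)$ is non-negative, bounded and not identically zero.
\item The function $\varphi\geq0$ is measurable. There are $\theta>0$ and $\kappa<\theta$ such that $\int_0^\infty\varphi(t)e^{-\theta t}dt=1$ and $\varphi(t)\leq Ce^{\kappa t}$.
\end{itemize}
\end{assm}

We call $j$ a \emph{source} if $\mu_j>0$, and we set
\[
f(t)=\varphi(t)e^{-\theta t},\qquad \bar m=\int_0^\infty tf(t)dt,\qquad \bar m_2=\int_0^\infty t^2f(t)dt,\qquad c_0=\frac1{\theta\bar m}.
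\]
The process is well posed \cite[Theorem~6]{dfh}, and we use its cluster construction \cite{ho}. Immigrants arrive at site $j$ at rate $\mu_j$. Each event $u$, with time $t_u$ and site $x_u$, has children according to a Poisson process of intensity $\varphi(s-t_u)A(y-x_u)\,ds$. Its generation is $|u|$, immigrants having generation $0$. Then $Z^i_t$ counts the events at $i$ up to time $t$.

Consider one cluster, rooted at time $0$ and site $0$. Let $N_t(y)$ be its number of events at $y$ up to time $t$, root included. The martingale $W_k=\sum_{|u|=k}e^{-\theta t_u}$ converges in $\mathbb L^2$ to a variable $W$ of mean one (Lemma~\ref{lem:mom}). Put
\[
g_t(y)=e^{-\theta t}\,\E[N_t(y)],\qquad h_t(y)=\int_0^te^{-\theta\tau}g_{t-\tau}(y)\,d\tau,
\]
so that $m^i_t=e^{\theta t}\sum_j\mu_jh_t(i-j)$. An immigrant arriving at time $\tau$ and site $j$ has its own copy $W^{\tau,j}$ of $W$. Summing over the immigrants at $j$, define
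\[
\omega_j=\theta\sum_{\tau}e^{-\theta\tau}W^{\tau,j}.
\]
These variables are independent, with mean $\mu_j$ and variance $\theta\mu_j\E[W^2]/2$. If $j$ is a source, then $\omega_j>0$ almost surely.

\subsection{Uniform law of large numbers}

With $\log^+x=\log\max(x,1)$, let
\[
\rho^i_t=\frac{\log^+m^i_t}{\theta t},\qquad R^i_t=\frac{\sum_j\omega_jh_t(i-j)}{\sum_j\mu_jh_t(i-j)} .
\]
We say that $\mu$ has \emph{no isolated sources} if $\inf_{j:\mu_j>0}\sum_{|k-j|\leq r}\mu_k\to\infty$ as $r\to\infty$.

\begin{theorem}\label{thm:lln}
Under Assumption~\ref{hyp}, for all $\alpha>0$ and $\eps>0$,
\[
\sup_{i\in\Z}\ \Prob\left(\left|\frac{Z^i_t}{m^i_t}-\rho^i_tR^i_t\right|>\eps\right)\underset{t\to\infty}{\longrightarrow}0 .
\]
If $\mu$ has no isolated sources, $R^i_t$ can be replaced by $1$. If $\mu$ has finite support, $R^i_t$ can be replaced by $\Omega=\sum_j\omega_j/\sum_j\mu_j$.
\end{theorem}

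This gives a sharp lower bound on the error in \eqref{eq:lln}.

\begin{corollary}\label{cor}
Under Assumption~\ref{hyp}, uniformly in $i\in\Z$,
\[
\E\left|Z^i_t/m^i_t-1\right|\geq2(1-\rho^i_t)+o(1),
\]
with equality if $\mu$ has no isolated sources. For $\mu_j=\one_{\{j\leq0\}}$ and $i=i(t)$, the convergence \eqref{eq:lln} holds, in probability or in $\mathbb L^1$, if and only if $\log^+i=o(t)$. For this baseline and $i=\lfloor e^{\beta t}\rfloor$ with $\beta>0$,
\[
Z^i_t/m^i_t\longrightarrow(1-\alpha\beta/\theta)_+\qquad\text{in probability.}
\]
\end{corollary}

The half-line baseline has $\bar\mu=1/2$, so it satisfies all the hypotheses of the supercritical theorem of \cite{belm}.

\subsection{Fluctuations far from the sources}

Let $S_n=X_1+\dots+X_n$ be the random walk with step law $A$. Put
\[
a(r)=(1+r)^{1/(\alpha\wedge2)}\quad(\alpha\neq2),\qquad a(r)=\sqrt{(1+r)\log(e+r)}\quad(\alpha=2).
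\]
Then $S_n/a(n)$ converges to a symmetric stable law of index $\alpha\wedge2$. We denote by $p$ its density and by $\mathsf H=-\int p\log p$ its entropy. With $\gamma_E$ Euler's constant, let
\[
C_*=\mathsf H-\E[W\log W]+\Big(1-\frac1{\alpha\wedge2}\Big)\log(\theta\bar m)+\frac{\theta\bar m_2}{2\bar m}-\gamma_E .
\]
Let $\mathcal L$ have the totally skewed $1$-stable (Landau) law, with $\E[e^{-\lambda\mathcal L}]=\lambda^\lambda$ for $\lambda>0$. Let $(\mathcal N(x))_{x\geq0}$ be a compound Poisson process, independent of $\omega$, with jump measure
\[
\nu(k)=\theta^2\bar m\int_0^\infty e^{-\theta r}\sum_{y\in\Z}\Prob(N_r(y)=k)\,dr,\qquad k\geq1 .
\]
The total mass $|\nu|$ is finite by Lemma~\ref{lem:landau}.

\begin{theorem}\label{thm:fluct}
There is $K=K(\alpha)$ such that the following holds under Assumption~\ref{hyp}. Let $i=i(t)$ be at distance at least $t^K$ from every source, and set
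\begin{equation}\label{eq:v}
V=\frac{e^{\theta t}(A\omega)_i}{\theta^3\bar m^2},\qquad v=\E[V].
\end{equation}
Then $m^i_t\sim\theta tv$ as $t\to\infty$. Moreover:
\begin{itemize}
\item[$(i)$] If $v$ stays bounded, the total variation distance between the laws of $Z^i_t$ and $\mathcal N(V)$ tends to $0$.
\item[$(ii)$] If $v\to\infty$ and $v/V$ is tight, then
\[
\frac{Z^i_t}{V}-\log V-\log a(\log v)-C_*\longrightarrow\mathcal L\qquad\text{in law.}
\]
\end{itemize}
\end{theorem}

\begin{remark}
For $\alpha\neq2$ we have $\log a(\log v)=(\alpha\wedge2)^{-1}\log\log v+o(1)$. The tightness condition holds if $\mu$ has finite support, since then $V/v\to\Omega$. For the half-line, $\operatorname{Var}(V/v)\leq C/i=o(t^{-2})$, because our $K$ exceeds $2$. In that case $V$ can be replaced by $v$ in both statements.
\end{remark}

\subsection{Simultaneous convergence}

Theorem~\ref{thm:lln} controls one site at a time. The window in which no site is exceptional is much smaller.

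\begin{theorem}\label{thm:window}
Under Assumption~\ref{hyp}, suppose that $\alpha<2$ and that $\mu$ has finite support. Let $\ell=\ell(t)\geq1$.
\begin{itemize}
\item[$(i)$] If $\ell/t^{1+1/\alpha}\to0$, then $\max_{|i|\leq\ell}|Z^i_t/m^i_t-\Omega|\to0$ in probability.
\item[$(ii)$] If $\ell/t^{1+1/\alpha}\to\infty$, then $\max_{|i|\leq\ell}Z^i_t/m^i_t\to\infty$ in probability.
\end{itemize}
\end{theorem}

\section{Proof of the fluctuations: Theorem~\ref{thm:fluct}}\label{sec3}

We first fix the notation, which is also used in the appendices. The constants $c,C>0$ may change from line to line, and $\br y=1+|y|$. Let $(T_n)$ be a random walk with step density $f$ and $T_0=0$, independent of $(S_n)$. In one cluster, Campbell's formula gives, for $F\geq0$,
\begin{equation}\label{eq:mto}
\E\Big[\sum_{|u|=n}e^{-\theta t_u}F(\text{line of descent of }u)\Big]=\E\big[F((T_k,S_k)_{k\leq n})\big].
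\end{equation}
In particular,
\begin{equation}\label{eq:g}
g_r(y)=\sum_{n\geq0}w_n(r)A^n(y),\qquad w_n(r)=\E\big[e^{-\theta(r-T_n)}\one_{\{T_n\leq r\}}\big].
\end{equation}
Let $G(r)=\sum_yg_r(y)$ and $\Gamma=\sum_{n\geq1}f^{*n}$, and let $J(r)=\sum_u\varphi(r-t_u)$ be the total intensity of the cluster. All these functions vanish at negative times. We also put $\sigma_r=a(r/\bar m)$ and $q=\E[e^{-\theta T_1}]<1$. Finally, we fix $K$ such that
\begin{equation}\label{eq:K}
K\alpha\geq(2+2\alpha)(7+2\alpha),\qquad (K\alpha-1)\alpha>(2+\alpha)(3+\alpha).
\end{equation}

The proof rests on three lemmas. The first describes one cluster at polynomial distances.

\begin{lemma}\label{lem:near}
For every $d>0$, uniformly in $|y|\leq t^d$ as $t\to\infty$:
\begin{itemize}
\item[$(i)$] $\E|e^{-\theta t}N_t(y)/g_t(y)-W|\to0$;
\item[$(ii)$] $g_{t-s}(y-x)/g_t(y)\to1$ for each $(s,x)\in\R\times\Z$;
\item[$(iii)$] $\theta h_t(y)/g_t(y)\to1$, and
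\[
\int_0^\infty e^{-\theta\tau}\,\E\big|e^{-\theta(t-\tau)}N_{t-\tau}(y)-\theta h_t(y)W\big|\,d\tau=o(h_t(y)).
\]
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:g}, $g_t(y)\geq t^{-C}$ in this range, for large $t$.

(i) Let $1\leq k\leq\sqrt t$. The variable $F_n=e^{-\theta(t-T_n)}\one_{\{T_n\leq t,\,S_n=y\}}$ lies in $[0,1]$ and is a symmetric function of the $n$ independent steps of $(T,S)$. Suppose that $\pi_n=\E[F_n]>0$ and $n\geq k$. The probability with density $F_n/\pi_n$ has relative entropy at most $\log(1/\pi_n)$. Relative entropy with respect to a product measure is superadditive. By symmetry, the marginal of the first $k$ steps thus has relative entropy at most $\log(1/\pi_n)/\lfloor n/k\rfloor$. Pinsker's inequality gives
\[
\E\big|\E[F_n\mid\text{first $k$ steps}]-\pi_n\big|\leq\pi_n\sqrt{2\log(1/\pi_n)/\lfloor n/k\rfloor}.
\]
We sum this over $|n\bar m-t|\leq t/2$. The other $n$ contribute $O(e^{-ct})$ by \eqref{eq:conc}. Distinguishing whether or not $\pi_n\geq e^{-(\log t)^2}$, we see that $\pi_n\sqrt{\log(1/\pi_n)}\leq\pi_n\log t+e^{-(\log t)^2/2}$. Hence
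\begin{equation}\label{eq:ent}
\E\big|g_{t-T_k}(y-S_k)-g_t(y)\big|\leq Ct^{-1/4}(\log t)\,g_t(y).
\end{equation}
Take $k=\lfloor\sqrt t\rfloor$. By Lemma~\ref{lem:mom}(iii) and \eqref{eq:conc}, the variable $e^{-\theta t}N_t(y)$ is within $o(g_t(y))$ in $\mathbb L^1$ of $\sum_{|u|=k}e^{-\theta t_u}g_{t-t_u}(y-x_u)$. By \eqref{eq:mto} and \eqref{eq:ent}, this sum is within $o(g_t(y))$ of $W_kg_t(y)$. This proves (i).

(ii) The function $f^{*2}$ is continuous, so it is bounded away from zero on some open interval $O$. Also $A^2(x)>0$ for every $x$. By \eqref{eq:ent} with $k=2$, the function $s\mapsto e^{-\theta s}g_{t-s}(y-x)/g_t(y)$ converges to $e^{-\theta s}$ in $\mathbb L^1(O)$. It is non-increasing, so it converges at every point of $O$. The pairs $(s,x)$ for which (ii) holds for all $d$ form a subgroup of $\R\times\Z$. This subgroup contains $O\times\Z$, so it is the whole group.

(iii) By (ii), $g_{r-1}(y)\leq e^{\theta/2}g_r(y)$ for $r\in[t/2,t]$ and large $t$. Since $e^{\theta r}g_r(y)$ is non-decreasing, we get $g_{t-\tau}(y)\leq Ce^{\theta\tau/2}g_t(y)$ for $\tau\leq t/2$. This also holds for $\tau>t/2$, because $g$ is bounded and $g_t(y)\geq t^{-C}$. Both claims now follow from (i) and (ii) by dominated convergence.
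\end{proof}

The second lemma gives the asymptotics of the compound Poisson process.

\begin{lemma}\label{lem:landau}
We have $|\nu|<\infty$, and as $x\to\infty$,
\[
\mathcal N(x)/x-\log x-\log a(\log x)-C_*\longrightarrow\mathcal L\qquad\text{in law.}
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the occupation of the site of a typical event.} Define the law of a variable $\xi_r$ by
\[
\E[F(\xi_r)]=\frac{e^{-\theta r}}{G(r)}\sum_y\E\Big[N_r(y)\,F\big(\log(\sigma_re^{-\theta r}N_r(y))\big)\Big].
\]
The function $G$ is bounded away from zero, since $G(r)\geq e^{-\theta r}$ and $G(r)\to c_0$. Lemma~\ref{lem:mom}(ii) gives $\E[e^{\xi_r}]\leq C$. For $z\geq0$, splitting the sum at $|y|=e^{z/2}\sigma_r$ and using Lemma~\ref{lem:g}(i),
\[
\Prob(\xi_r\leq-z)\leq C\sum_y\min\big(g_r(y),e^{-z}/\sigma_r\big)\leq Ce^{-cz}.
\]
Thus
\begin{equation}\label{eq:xitail}
\sup_{r\geq0}\Prob(|\xi_r|\geq z)\leq Ce^{-cz}.
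\end{equation}
Let $F$ be smooth with compact support. Then $\Phi(x)=xF(\log x)$ is Lipschitz, and
\[
\E[F(\xi_r)]=\frac1{G(r)\sigma_r}\sum_y\E\big[\Phi(\sigma_re^{-\theta r}N_r(y))\big].
\]
The sites $|y|>z\sigma_r$ contribute $O(z^{-(\alpha\wedge1)})$. Uniformly over the other sites, $\sigma_re^{-\theta r}N_r(y)-c_0p(y/\sigma_r)W\to0$ in $\mathbb L^1$, by Lemmas~\ref{lem:near}(i) and~\ref{lem:g}(ii). Passing to the limit in the Riemann sum, then letting $z\to\infty$, we obtain
\[
\E[F(\xi_r)]\longrightarrow\int_\R p(x)\,\E\big[WF(\log(c_0p(x)W))\big]dx .
\]
So $\xi_r$ converges in law to a variable $\xi$ with $\E[\xi]=\log c_0+\E[W\log W]-\mathsf H$.

\emph{Step 2: the truncated mean of $\nu$.} Let $b(r)=\theta r-\log\sigma_r$. By the definitions of $\nu$ and $\xi_r$,
\[
M(x):=\sum_{k\leq x}k\nu(k)=\theta\int_0^\infty\frac{G(r)}{c_0}\,\Prob\big(\xi_r\leq\log x-b(r)\big)\,dr .
\]
The function $b$ is convex, $b(0)=0$ and $b'(r)\to\theta$. For large $x$, let $r_0>0$ solve $b(r_0)=\log x$. Convexity gives $(b(r)-b(r_0))/(r-r_0)\geq b(r_0)/r_0\geq\theta/2$ for all $r\neq r_0$. By \eqref{eq:xitail}, the probability in the integral therefore differs from $\one_{\{r<r_0\}}$ by at most $Ce^{-c|r-r_0|}$. At $r=r_0+s$ it tends to $\Prob(\xi\leq-\theta s)$, for almost every $s$. At fixed $r$ it tends to $1$. Since $G-c_0$ is integrable by \eqref{eq:ren}, dominated convergence yields
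\[
M(x)=\theta r_0-\E[\xi]+\theta\int_0^\infty\Big(\frac{G(r)}{c_0}-1\Big)dr+o(1).
\]
The Laplace transform of $G$ is $[(\theta+\lambda)(1-\E[e^{-\lambda T_1}])]^{-1}$. Its expansion at $0$ shows that the last integral equals $\bar m_2/(2\bar m)-1/\theta$. Also, by regular variation of $a$,
\[
\theta r_0=\log x+\log a(\log x)+(\alpha\wedge2)^{-1}\log c_0+o(1).
\]
With $M_0(x)=\log^+x+\log a(\log^+x)$, we conclude that
\[
M(x)=M_0(x)+C_*+\gamma_E-1+o(1).
\]
In particular $|\nu|\leq\sum_{n\geq0}2^{-n}M(2^{n+1})<\infty$.

\emph{Step 3: Laplace transforms.} Let $U$ be the quotient of a standard exponential variable by an independent uniform variable on $[0,1]$. Then $\Prob(U\geq z)=(1-e^{-z})/z$ and $\E[\log U]=1-\gamma_E$. For $\lambda>0$,
\[
-\log\E\big[e^{-\lambda\mathcal N(x)/x}\big]=x\sum_k(1-e^{-\lambda k/x})\nu(k)=\lambda\,\E[M(xU/\lambda)].
\]
The function $M-M_0$ is bounded. Moreover $|M_0(xz)-M_0(x)|\leq C|\log z|$, and $M_0(xz)-M_0(x)\to\log z$. Hence the right-hand side is $\lambda(M_0(x)+C_*-\log\lambda)+o(1)$. The Laplace transform of the centered variable thus tends to $\lambda^\lambda$ for every $\lambda>0$. After tilting the laws by $e^{-z}$, the moment generating functions converge near $0$, so the tilted laws converge. The original laws then converge vaguely to that of $\mathcal L$, hence weakly.
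\end{proof}

The third lemma is the coupling with the Luria--Delbr\"uck model.

\begin{lemma}\label{lem:coupling}
Let $i=i(t)$ be at distance at least $t^K$ from every source. The baseline may depend on $t$, provided that it stays uniformly bounded. With $V,v$ as in \eqref{eq:v}, there are variables $Z',V'$ on an extension of the probability space such that $Z'$ has the law of $\mathcal N(x)$ given $V'=x$, and
\[
\E|V-V'|\leq Cvt^{-3},\qquad Z^i_t-Z'=\oP(1+v).
\]
\end{lemma}

\begin{proof}
Let $L=t^{(7+2\alpha)/\alpha}$, so that $t^K\geq L^{2+2\alpha}$, and let $D=\{y:|y-i|\leq L\}$. A step is \emph{long} if its spatial length exceeds $L$. An event is \emph{local} if its line of descent has no long step. A \emph{pioneer} is a child of a local event by a long step. Given all local events, the pioneers form a Poisson process of intensity
\[
\Lambda(s,y)=\sum_{u\text{ local}}\varphi(s-t_u)A(y-x_u)\one_{\{|y-x_u|>L\}},
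\]
and they start independent clusters.

\emph{Step 1: only the pioneers in $D$ matter.} Let $Z''$ count the events at $i$ up to time $t$ in the clusters of the pioneers born in $D$. Consider any other event at $i$, of generation $n$. Either its line covers a distance larger than $2L$ without a long step, or it covers a distance larger than $L$ after its first long step. In both cases two of its steps exceed $L/n$. By \eqref{eq:mto}, \eqref{eq:two} and \eqref{eq:poly},
\[
\E[Z^i_t-Z'']\leq Cv\,t^{4+2\alpha}L^{-\alpha}=Cvt^{-3}.
\]

\emph{Step 2: the intensity of the pioneers.} We claim that, for $0\leq s\leq t$ and $y\in D$,
\begin{equation}\label{eq:Lambda}
\E\big|e^{\theta(t-s)}\Lambda(s,y)-\theta^2\bar mV\big|\leq Cv\,(e^{-\delta s}+t^{-3}),
\end{equation}
with $\delta$ as in Lemma~\ref{lem:ren}. Consider an immigrant $(\tau,j)$, put $r=s-\tau$, and let $J^{\tau,j}$ be the total intensity of its cluster. By \eqref{eq:mto}, \eqref{eq:one} and \eqref{eq:poly}, its contribution to $\Lambda(s,y)$ differs in $\mathbb L^1$ from $A(i-j)J^{\tau,j}(r)$ by at most
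\[
Ce^{\theta r}A(i-j)L^{-\alpha}\sum_{n\geq1}n^{2+\alpha}f^{*n}(r)\leq Ce^{\theta r}A(i-j)t^{-3}.
\]
By Lemma~\ref{lem:mom}(i), $\E|J^{\tau,j}(r)-e^{\theta r}W^{\tau,j}/\bar m|\leq Ce^{(\theta-\delta)r}$. Both bounds also hold for $r<0$. We integrate against $\mu_j\,d\tau$ on $[0,\infty)$ and sum over $j$. This proves \eqref{eq:Lambda}, since
\[
\sum_{(\tau,j)}A(i-j)e^{\theta(t-\tau)}W^{\tau,j}/\bar m=\theta^2\bar mV.
\]

\emph{Step 3: the coupling.} Put $V'=\Lambda(t,i)/(\theta^2\bar m)$. This is a function of the local events, and \eqref{eq:Lambda} gives $\E|V-V'|\leq Cvt^{-3}$. Given the local events, consider a Poisson process on $(-\infty,t]\times\Z$ of intensity $\Lambda'(s,y)=\theta^2\bar mV'e^{-\theta(t-s)}$, whose points start independent clusters. Let $Z'$ be the resulting number of events at $i$ up to time $t$. By the definition of $\nu$, its conditional law is that of $\mathcal N(V')$.

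We couple this process with the pioneers in $[0,t]\times D$, so that they share the points, and the clusters, corresponding to the minimum of the two intensities. The remaining points have intensity $\Delta=|\Lambda\one_{[0,t]\times D}-\Lambda'|$. Consequently
\[
\E\Big[1\wedge\frac{|Z''-Z'|}{1+v}\Big]\leq\int_0^\infty\sum_y\E[\Delta(t-r,i-y)]\,\Big(1\wedge\frac{e^{\theta r}g_r(y)}{1+v}\Big)dr .
\]
By \eqref{eq:Lambda}, $\E[\Delta(t-r,i-y)]\leq Cve^{-\theta r}$ everywhere. This bound gains the factor $e^{-\delta(t-r)}+t^{-3}$ when $r\leq t$ and $|y|\leq L$. Let $r_1=t-\theta^{-1}\log t$. The region $r\leq r_1$, $|y|\leq L$ contributes at most $C(t^{-\delta/\theta}+t^{-2})$. By Lemma~\ref{lem:g}(i), the region $r\leq r_1$, $|y|>L$ contributes at most $Ct^{4+\alpha}L^{-\alpha}$, which tends to $0$.

For $r>r_1$ we use $1\wedge x\leq x^\zeta$ with $\zeta=2/(2+\alpha)$. Since $\zeta(1+\alpha)>1$, we have $\sum_yg_r(y)^\zeta\leq C(1+r)^{3+\alpha}$. Also $v\leq Ce^{\theta t}t^{-K\alpha}$. So this region contributes at most
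\[
Cv^{1-\zeta}e^{-(1-\zeta)\theta r_1}t^{3+\alpha}\leq Ct^{3+\alpha-(K\alpha-1)(1-\zeta)},
\]
which tends to $0$ by \eqref{eq:K}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fluct}]
The equivalence $m^i_t\sim\theta tv$ follows from Lemma~\ref{lem:g}(iii). Take $Z',V'$ from Lemma~\ref{lem:coupling}.

If $v$ is bounded, then $\Prob(Z^i_t\neq Z')\to0$, as both variables are integers. The total variation distance between the laws of $Z'$ and $\mathcal N(V)$ is at most $|\nu|\,\E|V-V'|$. This proves (i).

In case (ii), $V'/V=1+\OP(t^{-3})$ and $\log(V'/v)$ is tight. By Lemma~\ref{lem:landau}, the statement holds with $(Z',V')$ in place of $(Z^i_t,V)$. In particular $Z'/V'=\OP(t)$. It follows that $Z^i_t/V-Z'/V'\to0$ in probability, which proves (ii).
\end{proof}

\section{Proof of the law of large numbers: Theorem~\ref{thm:lln}}\label{sec4}

\begin{proof}[Proof of Theorem~\ref{thm:lln}]
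Take any sequence $t\to\infty$ and any sites $i=i(t)$, and drop these indices. We must show that $Z-\rho mR=\oP(m)$, and we may pass to subsequences. Since $m\leq Ce^{\theta t}$, we have $\rho\leq1+o(1)$. Note also that
\begin{equation}\label{eq:mR}
mR=\sum_{(\tau,j)}e^{\theta(t-\tau)}\,\theta h_t(i-j)W^{\tau,j}.
\end{equation}
Let $\Sigma=\sum_{|j-i|<t^K}\mu_j$.

\emph{Case 1: $\Sigma>t^{-2}$.} By Lemma~\ref{lem:g}(i), $m\geq e^{\theta t}t^{-C}$, so $\rho\to1$. By the same lemma, for $d$ large enough, the sources with $|j-i|>t^d$ contribute $o(m)$ to the means of $Z$ and $mR$. We apply Lemma~\ref{lem:near}(iii) to each of the other sources. With \eqref{eq:mR}, this gives $\E|Z-mR|=o(m)$.

\emph{Case 2: $\Sigma\leq t^{-2}$.} Delete the sources with $|j-i|<t^K$. Let $\tilde Z,\tilde V,\tilde v$ refer to the remaining process; they are zero if no source remains. With probability at least $1-1/t$, no deleted immigrant arrives before time $t$. The later ones contribute at most $e^{-\theta t}m$ to the mean of \eqref{eq:mR}. Hence $\Prob(Z\neq\tilde Z)\to0$, and Lemma~\ref{lem:g}(iii) gives
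\begin{equation}\label{eq:case2}
t\tilde v\leq Cm,\qquad \rho mR=\tilde V\log^+m+\oP(m).
\end{equation}
We claim that
\begin{equation}\label{eq:first}
\tilde Z=\tilde V\log^+\tilde v+\oP(m).
\end{equation}
Apply Lemma~\ref{lem:coupling} to the remaining process, and assume that $\tilde v$ converges in $[0,\infty]$. If the limit is $0$, then $\Prob(\tilde Z>0)\leq|\nu|\E[V']+o(1)\to0$, and $\log^+\tilde v=0$ eventually. If the limit is positive and finite, then $\tilde Z$ and $\tilde V\log^+\tilde v$ are tight while $m\to\infty$. If the limit is infinite, Lemma~\ref{lem:landau} gives $\mathcal N(x\tilde v)/(\tilde v\log\tilde v)\to x$ in probability. By monotonicity this holds locally uniformly in $x\geq0$. As $V'/\tilde v$ is tight, we get $\tilde Z=\tilde V\log\tilde v+\oP(\tilde v\log\tilde v)$, and $\tilde v\log\tilde v\leq Ct\tilde v\leq Cm$. This proves \eqref{eq:first}.

Finally, with $x=\tilde v/m\leq C/t$,
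\[
\E\big[\tilde V\,|\log^+m-\log^+\tilde v|\big]\leq m\,x\log(1/x)=o(m).
\]
Together with \eqref{eq:case2} and \eqref{eq:first}, this settles Case 2.

It remains to simplify $R$. By Lemmas~\ref{lem:near} and~\ref{lem:g}(iii), for each fixed $x$,
\[
\sup_{y\in\Z}|h_t(y+x)/h_t(y)-1|\longrightarrow0.
\]
If $\mu$ has finite support, it follows that $\sup_i|R^i_t-\Omega|\to0$. In general, for fixed $r$ and large $t$,
\[
\operatorname{Var}(R^i_t)\leq C\sup_{j:\mu_j>0}\frac{h_t(i-j)}{\sum_k\mu_kh_t(i-k)}\leq\frac{2C}{\inf_{j:\mu_j>0}\sum_{|k-j|\leq r}\mu_k},
\]
with $C$ independent of $r$ and $i$. If there are no isolated sources, the last bound vanishes as $r\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Both $Z/m$ and $R$ have mean one. Hence, uniformly in $i$,
\[
\E|Z/m-1|=2\,\E[(1-Z/m)_+]=2\,\E[(1-\rho R)_+]+o(1)\geq2(1-\rho)+o(1).
\]
Equality holds when $R$ can be replaced by $1$. The half-line has no isolated sources, and for it Lemma~\ref{lem:g}(i) gives $\log m^i_t=\theta t-\alpha\log^+i+O(\log t)$, uniformly in $i$. The remaining claims follow.
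\end{proof}

\section{Proof of simultaneous convergence: Theorem~\ref{thm:window}}\label{sec5}

In this section $u$ runs over the events of all clusters, and $e^{-\theta t_u}$ is called the \emph{weight} of $u$. Since $\mu$ has finite support, the total weight of generation $n$ is bounded in $\mathbb L^2$ and converges in $\mathbb L^1$ to $\sum_j\omega_j/\theta$. By \eqref{eq:ren}, the mean rate of events at time $s$ is at most $Ce^{\theta s}$. We write $\sigma=\sigma_t$, which is of order $t^{1/\alpha}$. By Lemmas~\ref{lem:near} and~\ref{lem:g}(ii), uniformly over any polynomial range of $i$,
\begin{equation}\label{eq:mfin}
m^i_t\sim e^{\theta t}g_t(i)\sum_j\mu_j/\theta,\qquad g_t(i)\asymp\sigma^{-1}\br{i/\sigma}^{-1-\alpha}.
\end{equation}

For $Q\subset\Z$, an event is \emph{$Q$-free} if no step of its line lies in $Q$. A \emph{$Q$-pioneer} is a child of a $Q$-free event by a step in $Q$. Given the $Q$-free events, the $Q$-pioneers form a Poisson process and start independent clusters.

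\begin{lemma}\label{lem:box}
Let $k=\lceil(\log t)^2\rceil$. For $z\in\Z\setminus\{0\}$, let $\Xi_z$ be the total weight of the events of generation $k$ with $|x_u-z\sigma|\leq\sigma/2$. For $\eps\in(0,1)$ and large $t$,
\[
\sup_{z\neq0}\Prob\big(\Xi_z>\eps|z|^{-1-\alpha}\big)\leq C_\eps/t .
\]
\end{lemma}

\begin{proof}
Put $\eta=\eps|z|^{-1-\alpha}$ and $\pi=|z|^{-1-\alpha}/t$. By \eqref{eq:two}, the lines with two steps longer than $\sigma/(8k)$ contribute at most $Ck^{3+2\alpha}\sigma^{-\alpha}\pi\leq C\pi$ to $\E[\Xi_z]$. Their contribution to $\Xi_z$ thus exceeds $\eta/2$ with probability at most $C\pi/\eta$.

Every other line contributing to $\Xi_z$ has a step in $Q=\{x:|x-z\sigma|\leq3\sigma/4\}$, and $A(Q)\leq C\pi$. The mean rate of $Q$-pioneers at time $s$ is at most $C\pi e^{\theta s}$. So the probability that one of them has weight larger than $\eta$ is at most $C\pi/\eta$.

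Let $\Xi'$ be the total weight of the events of generation $k$ in the clusters of the $Q$-pioneers of weight at most $\eta$. Given the $Q$-free events, $\Xi'$ is a Poisson sum. Its conditional mean is at most $A(Q)\sum_{|u|<k}e^{-\theta t_u}$. Its conditional variance has expectation at most $C\pi\int_{\{e^{-\theta s}\leq\eta\}}e^{-\theta s}ds\leq C\pi\eta$. Therefore $\E[\Xi'^2]\leq C(k^2\pi^2+\pi\eta)$, and
\[
\Prob(\Xi'>\eta/2)\leq C(k^2\pi^2/\eta^2+\pi/\eta).
\]
Since $\pi/\eta=1/(\eps t)$, the three bounds prove the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
(i) Let $k$ be as in Lemma~\ref{lem:box}. Integrating Lemma~\ref{lem:mom}(iii) over the immigrants, we find
\[
\E\Big|e^{-\theta t}Z^i_t-\sum_{|u|=k}e^{-\theta t_u}g_{t-t_u}(i-x_u)\Big|\leq C(q^{k/2}+e^{-ct}).
\]
By Chernoff's bound, the events of generation $k$ with $t_u>\sqrt t$ have mean total weight $O(e^{-c\sqrt t})$. These errors are smaller than any power of $t$. They remain negligible after division by $g_t(i)$ and summation over $|i|\leq\ell$. In view of \eqref{eq:mfin}, it suffices to show that, in probability and simultaneously for $|i|\leq\ell$,
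\begin{equation}\label{eq:goal}
\sum_{|u|=k,\ t_u\leq\sqrt t}e^{-\theta t_u}\frac{g_{t-t_u}(i-x_u)}{g_t(i)}\longrightarrow\sum_j\omega_j/\theta .
\end{equation}

The events of generation $k$ with $|x_u|>\sqrt\sigma$ have mean total weight $o(1)$. For the others, the quotient in \eqref{eq:goal} tends to $1$ uniformly, by Lemma~\ref{lem:g}(ii), and they give the stated limit. By the same lemma, the quotient is always at most $C(\br{i/\sigma}/\br{(i-x_u)/\sigma})^{1+\alpha}$. This is bounded if $|x_u|\leq\sigma/2$ or $|x_u|\geq2\ell$. If $|x_u-z\sigma|\leq\sigma/2$ with $z\neq0$, it is at most $C+C|z|^{1+\alpha}\br{z-i/\sigma}^{-1-\alpha}$. Hence, for all $|i|\leq\ell$ at once, the events with $|x_u|>\sqrt\sigma$ contribute at most
\[
\oP(1)+C\max_{1\leq|z|\leq2\ell/\sigma+1}|z|^{1+\alpha}\Xi_z .
\]
The maximum has $o(t)$ terms, so it tends to $0$ in probability by Lemma~\ref{lem:box}.

(ii) By monotonicity we may assume that $\ell\leq t^{2+1/\alpha}$. Let $B=(\ell/t^{1+1/\alpha})^{1/2}$, and define $s=O(\log t)$ by $e^{\theta s}=B\ell^\alpha$. Take $Q=[\ell/2,3\ell/4]\cap\Z$, so that $A(Q)\geq c\ell^{-\alpha}$. Call an event of generation $n$ \emph{central} if all its steps are at most $\ell/(8n)$. For large $t$, a central event is $Q$-free and satisfies $|x_u|\leq\ell/4$.

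By Lemma~\ref{lem:mom}(i),
\[
e^{-\theta s}\int_0^s\sum_u\varphi(r-t_u)\,dr\longrightarrow\frac{c_0}{\theta}\sum_j\omega_j\qquad\text{in }\mathbb L^1,
\]
and the limit is almost surely positive. By \eqref{eq:mto} and \eqref{eq:poly}, the non-central events contribute at most $Cs^{2+\alpha}\ell^{-\alpha}=o(1)$ to the mean of the left-hand side. Consider the $Q$-pioneers born before time $s$ from a central parent. They lie in $[\ell/4,\ell]$, and their number is conditionally Poisson. Its parameter tends to infinity in probability, because $A(Q)e^{\theta s}\geq cB$.

By Lemma~\ref{lem:near}(i), each of them independently has probability at least $c$ of producing at least $\frac12e^{\theta(t-s)}g_{t-s}(0)$ events at its own site by time $t$. With probability tending to one, some $y\in[\ell/4,\ell]$ thus satisfies $Z^y_t\geq ce^{\theta(t-s)}t^{-1/\alpha}$. By \eqref{eq:mfin}, $m^y_t\leq Ce^{\theta t}t\ell^{-1-\alpha}$. Hence $Z^y_t/m^y_t\geq cB\to\infty$.
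\end{proof}

\appendix

\section{Stable laws and long jumps}\label{appa}

The law $A$ is symmetric and has span one. We use two known local theorems.

\begin{theorem}[Gnedenko, see \cite{gk}, \S50]\label{thm:gned}
As $n\to\infty$,
\[
\sup_{y\in\Z}|a(n)A^n(y)-p(y/a(n))|\longrightarrow0.
\]
\end{theorem}

\begin{theorem}[see \cite{berger}, Section~2]\label{thm:lld}
If $\alpha<2$, then $A^n(y)\sim nA(y)$ as $n\to\infty$ and $|y|/n^{1/\alpha}\to\infty$.
\end{theorem}

The density $p$ is continuous, positive and vanishes at infinity. For $\alpha<2$ it satisfies $p(x)\sim c(\alpha)|x|^{-1-\alpha}$. In that case the two theorems give
\begin{equation}\label{eq:global}
A^n(y)\sim p(y/a(n))/a(n)\qquad\text{uniformly in }y\in\Z.
\end{equation}
The next estimates are cruder, but hold for all $\alpha>0$.

\begin{lemma}\label{lem:jumps}
For $n\geq1$, $L\geq2$ and $z\neq0$, we have $A^n(z)\leq Cn^{2+\alpha}A(z)$ and
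\begin{equation}\label{eq:two}
\Prob(S_n=z,\text{ two steps exceed }L/n)\leq Cn^{3+2\alpha}L^{-\alpha}A(z).
\end{equation}
Let $A_L(y)=A(y)\one_{\{|y|>L\}}$. If $|z|\geq L^{2+2\alpha}$ and $|x|\leq L$, then
\begin{gather}
\E\big|\one_{\{\max_{k<n}|X_k|\leq L\}}A_L(z+x-S_{n-1})-A(z)\big|\leq Cn^{2+\alpha}L^{-\alpha}A(z),\label{eq:one}\\
|A^n(z)-nA(z)|\leq Cn^{3+2\alpha}L^{-\alpha}A(z).\label{eq:nA}
\end{gather}
\end{lemma}

\begin{proof}
If $S_n=z$, the largest step has length at least $|z|/n$. We choose its index and condition on the other steps. It then has a prescribed value, whose probability is at most $n^{1+\alpha}A(z)$. This gives the first bound. One of the other steps exceeds $L/n$ with probability at most $Cn^{1+\alpha}L^{-\alpha}$, which gives \eqref{eq:two}.

The indicator in \eqref{eq:one} vanishes with probability at most $CnL^{-\alpha}$. When it equals one, $|x-S_{n-1}|\leq nL$. If $nL\leq|z|/2$, the difference is then at most $CA(z)nL/|z|$, because $|z|/2>L$. If $nL>|z|/2$, it is at most $1\leq CA(z)(nL)^{2+\alpha}/|z|$. This proves \eqref{eq:one}.

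For \eqref{eq:nA}, the paths with exactly one step longer than $L$ are handled by \eqref{eq:one} with $x=0$. Since $|z|>2L$, every other path to $z$ has two steps exceeding $L/n$, and \eqref{eq:two} applies.
\end{proof}

\section{Technical lemmas}\label{appb}

\begin{lemma}\label{lem:ren}
There is $\delta\in(0,\theta/2)$ such that
\begin{equation}\label{eq:ren}
|G(r)-c_0|+|\Gamma(r)-1/\bar m|\leq Ce^{-\delta r},\qquad r\in\R .
\end{equation}
For fixed $d\geq0$ and $\eps\in(0,1)$, and all $r\geq0$,
\begin{gather}
\sum_{n\geq0}(1+n)^d\big(w_n(r)+f^{*(n+1)}(r)\big)\leq C(1+r)^{d+1},\label{eq:poly}\\
\sum_{n:\,|n\bar m-r|>\eps r}(1+n)^dw_n(r)\leq Ce^{-cr}.\label{eq:conc}
\end{gather}
\end{lemma}

\begin{proof}
The density $f$ is bounded and decays exponentially. For such a density, and any bounded, exponentially decaying $F$ supported in $[0,\infty)$, the renewal theorem \cite[Theorem~VII.2.10]{asmussen} states that $\sum_n\E[F(r-T_n)]=\bar m^{-1}\int F+O(e^{-\delta r})$ for some $\delta>0$. We take $F(r)=e^{-\theta r}\one_{\{r\geq0\}}$ and $F=f$. This gives \eqref{eq:ren}, which is trivial for $r<0$.

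Both $w_n(r)$ and $f^{*(n+1)}(r)$ are at most $C\Prob(T_n\leq r)\leq C\min(1,e^{\theta r}q^n)$, whence \eqref{eq:poly}. If $n\bar m>(1+\eps)r$, Chernoff's bound gives $w_n(r)\leq e^{-cn}$. If $n\bar m<(1-\eps)r$, it gives $w_n(r)\leq e^{-\theta\eps r/2}+\Prob(T_n>(1-\eps/2)r)\leq Ce^{-cr}$. This proves \eqref{eq:conc}.
\end{proof}

\begin{lemma}\label{lem:g}$ $
\begin{itemize}
\item[$(i)$] For $r\geq0$, $y\in\Z$ and $z\geq1$,
\[
g_r(y)\leq C\min\big(\sigma_r^{-1},(1+r)^{3+\alpha}\br y^{-1-\alpha}\big),\qquad\sum_{|y|>z\sigma_r}g_r(y)\leq Cz^{-(\alpha\wedge1)}.
\]
For large $r$ and all $y$, we have $g_r(y)\geq c\,\sigma_r^{-1}\br y^{-1-\alpha}$.
\item[$(ii)$] As $r\to\infty$, $\sup_y|\sigma_rg_r(y)-c_0p(y/\sigma_r)|\to0$. If $\alpha<2$, then $\sigma_rg_r(y)\sim c_0p(y/\sigma_r)$ uniformly in $y$.
\item[$(iii)$] As $t\to\infty$, $h_t(y)\sim c_0^2\,tA(y)$ uniformly in $|y|\geq t^K$.
\end{itemize}
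\end{lemma}

\begin{proof}
The weights $w_n(r)$ in \eqref{eq:g} have total mass $G(r)\to c_0$. By \eqref{eq:conc} and Lemma~\ref{lem:jumps}, the indices with $|n\bar m-r|>\eps r$ contribute at most $Ce^{-cr}\br y^{-1-\alpha}$ to $g_r(y)$. So (ii) follows from Theorem~\ref{thm:gned} and \eqref{eq:global}, and it implies $g_r\leq C/\sigma_r$. The other upper bound follows from Lemma~\ref{lem:jumps} and \eqref{eq:poly}. The lower bound follows from Theorem~\ref{thm:gned} and $A^n(y)\geq A^{n-2}(0)A(1)A(|y|+1)$.

By \eqref{eq:conc}, $\sum_nnw_n(r)$ is at most $C(1+r)$ and is equivalent to $c_0r/\bar m$. Truncation, symmetry and Chebyshev's inequality give $\Prob(|S_n|>x)\leq n\,\E[1\wedge(X_1/x)^2]$. At $x=z\sigma_r$ this is at most $Cnz^{-(\alpha\wedge1)}/(1+r)$, which gives the tail bound.

Finally, use \eqref{eq:nA} with $L=t^{(7+2\alpha)/\alpha}$, and \eqref{eq:poly}. For $r\leq t$ and $|y|\geq t^K$ they give $g_r(y)=A(y)\big(\sum_nnw_n(r)+O(t^{-3})\big)$. Integration yields (iii).
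\end{proof}

\begin{lemma}\label{lem:mom}
The martingale $(W_k)$ is bounded in $\mathbb L^2$. Moreover:
\begin{itemize}
\item[$(i)$] $\E|e^{-\theta r}J(r)-W/\bar m|\leq Ce^{-\delta r}$ for $r\in\R$;
\item[$(ii)$] $\sum_y\E[N_r(y)^2]\leq Ce^{2\theta r}/\sigma_r$ for $r\geq0$;
\item[$(iii)$] for all $r,y,k$,
\[
\E\Big|e^{-\theta r}N_r(y)-\sum_{|u|=k}e^{-\theta t_u}g_{r-t_u}(y-x_u)\Big|\leq Cq^{k/2}+\sum_{n<k}w_n(r).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Given the earlier generations, generation $k$ is a Poisson process. By \eqref{eq:mto}, $\E[(W_k-W_{k-1})^2]=q^k$, which proves the first claim.

Let $Y=\sum_ue^{-\theta t_u}\chi(t_u,x_u)$ with $\chi\geq0$, and suppose that $\psi(s,x)=\sum_n\E[\chi(s+T_n,x+S_n)]$ is bounded. The conditional expectation of $Y$ given the generations up to $k$ is
\[
Y_k=\sum_{|u|<k}e^{-\theta t_u}\chi(t_u,x_u)+\sum_{|u|=k}e^{-\theta t_u}\psi(t_u,x_u).
\]
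The increment $Y_k-Y_{k-1}$ is the last sum minus its conditional mean. By orthogonality and \eqref{eq:mto}, $\E[(Y-Y_k)^2]\leq C\|\psi\|_\infty^2q^k$, and for any constant $b$,
\begin{equation}\label{eq:iso}
\E[(Y-bW)^2]=\sum_{n\geq0}\E\big[e^{-\theta T_n}(\psi(T_n,S_n)-b)^2\big].
\end{equation}

For $Y=e^{-\theta r}J(r)$ we have $\psi(s,x)=\Gamma(r-s)$. With $b=1/\bar m$, \eqref{eq:ren} bounds \eqref{eq:iso} by $Ce^{-2\delta r}\sum_n\E[e^{-(\theta-2\delta)T_n}]$. This proves (i).

For $Y=e^{-\theta r}N_r(y)$ we have $\psi(s,x)=g_{r-s}(y-x)$, and the first sum in $Y_k$ has mean at most $\sum_{n<k}w_n(r)$. This proves (iii).

For (ii), take the same $Y$ and $b=0$, and sum \eqref{eq:iso} over $y$. The function $\log a$ is concave and vanishes at $0$, so it is subadditive. Hence, for $s\leq r$,
\[
\sum_yg_{r-s}(y)^2\leq C/\sigma_{r-s}\leq C\sigma_s/\sigma_r\leq Ce^{\theta s/2}/\sigma_r.
\]
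Since $\sum_n\E[e^{-\theta T_n/2}]<\infty$, the proof is complete.
\end{proof}

\end{document}
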